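# Projected Error Feedback for Distributed Online Convex Optimization: Tight Regret and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback is the standard way to learn from compressed gradients. On a constrained domain, its simplest version projects after every compressed step. Yang, Li and Zhang (2026) discard this version, arguing that the compression and projection errors couple and cannot be controlled. They instead obtain $O(\sqrt{T/\delta})$ regret through Follow-the-Regularized-Leader, where $\delta$ is the compression ratio. We determine what the coupling costs.

With Top-$k$, the worst-case regret of projected error feedback is $\Theta(\log(1/\delta)\sqrt{T/\delta})$ for convex losses and $\Theta(\delta^{-1}\log^2(1/\delta)\log T)$ for strongly convex losses. The upper bounds follow from a Rademacher–Menshov inequality for projected steps. The lower bounds come from a polyhedral cone on which a fixed linear loss drives the method away from the minimizer. With Rand-$k$ the logarithm disappears. Over all contractive compressors, the convex regret is $\Theta(\delta^{-1}\sqrt T)$ with unidirectional compression and $\Theta(\delta^{-2}\sqrt T)$ with bidirectional compression. The lower bounds hold for every nonincreasing step-size schedule. We also obtain the exact rate of the Top-$k$ method in non-smooth stochastic optimization.

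## 1 Introduction

In distributed online convex optimization (D-OCO), $n$ learners attached to a server play a common decision $w^t$ from a convex set $\mathcal W\subseteq\mathbb R^d$ in each of $T$ rounds. Learner $i$ then sees a gradient of its own convex loss $f_i^t$. The group is judged by its regret against the best fixed decision $w^\star\in\mathcal W$,

$$R_T=\frac1n\sum_{t=1}^T\sum_{i=1}^n\big(f_i^t(w^t)-f_i^t(w^\star)\big).$$

To save bandwidth, messages pass through a compressor $\mathcal C$ with ratio $\delta\in(0,1]$.

Error feedback (EF) stores what the compressor drops and adds it to the next gradient (Seide et al., 2014). For one learner with gradients $g^t$, the direct way to respect the constraint is

$$s^t=\mathcal C(e^t+g^t),\qquad e^{t+1}=e^t+g^t-s^t,\qquad w^{t+1}=\Pi_{\mathcal W}[w^t-\eta_ts^t].\tag{1}$$

Without the projection, these iterates stay within $O(\eta/\delta)$ of an uncompressed trajectory, and the usual analysis rests on this fact. Yang, Li and Zhang (2026) observe that the projection destroys the argument, and conclude informally that the error of (1) is uncontrollable. They therefore move to Follow-the-Regularized-Leader (FTRL). Their blocked algorithm D-FTFCL has regret $O(\sqrt{T/\delta})$ for convex losses and $O(\delta^{-1}\log T)$ for strongly convex losses. This leaves a question: *how much of these guarantees can be kept without giving up the projected update?*

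We show that (1) and its distributed version have regret $O(\sqrt{\Lambda T})$ and $O(\Lambda\log T)$ on every convex domain, with $\Lambda$ as in Table 1. Here $h=1$ if only the learners compress, and $h=2$ if the server also compresses.

**Table 1.** The factor $\Lambda$ for the classes of Section 3. The guarantee of D-FTFCL corresponds to $\Lambda=\delta^{-1}$ in every row.

| Class | Examples | $\Lambda$ | Matching lower bound |
|---|---|---|---|
| General | any contractive map | $\delta^{-2h}$ | yes |
| Orthogonal | quantizers with least-squares scaling | $\delta^{-h-1/2}$ | yes |
| Greedy | Top-$k$, scaled sign, truncated SVD | $\delta^{-1}\ln^2(e/\delta)$ | yes, for Top-$k$ |
| Isotropic | Rand-$k$, randomized gossip | $\delta^{-1}$ | not claimed |

The main result is the third row. For the upper bound, we show that the messages of a greedy compressor add up like orthogonal vectors on every time scale below $1/\delta$. We then prove that projections amplify such steps by at most a logarithmic factor. For the lower bound, we build a cone whose faces attain this amplification on all scales at once.

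Two separations follow. FTRL has a provable advantage over the projected update, even for Top-$k$. Moreover, under projection Top-$k$ has a larger worst-case regret than Rand-$k$, although its compression error is no larger on any input. Our lower bounds concern the projected method, not all algorithms for D-OCO.

## 2 Related Work

### 2.1 Error Feedback in Offline Optimization

Unconstrained EF was analyzed by Stich et al. (2018) and Karimireddy et al. (2019), and its bidirectional form by Tang et al. (2019). Berg Thomsen et al. (2025, 2026) give tight analyses in the unconstrained smooth case. Constraints have mostly been handled by changing the method. Fatkhullin et al. (2021) use a proximal version of EF21 for smooth losses, and Islamov et al. (2025) treat functional constraints by switching subgradients.

The closest work is Gao et al. (2025). They explain why the usual analysis fails when classical EF is combined with a proximal step, and they turn to dual averaging. They also remark that the proximal method can be analyzed with weaker guarantees. Our upper bound for general compressors is of this elementary kind, and the contribution in that row is the lower bound. We know of no earlier tight bound for (1).

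### 2.2 Online Optimization with Compression

Besides D-FTFCL, Yang, Li and Zhang (2026) study an unblocked FTRL method, D-FTCL. For convex losses they bound its regret by $O(\delta^{-h/2}\sqrt T)$. They also state lower bounds for all algorithms, which we do not use. On peer-to-peer networks, Yang, Yang, Jiang and Zhang (2026) control the projection error by blocking and repeated compression, while Zhou et al. (2026) avoid it through FTRL.

### 2.3 Sources of the Techniques

Our chaining argument adapts the dyadic proof of the inequality of Rademacher (1922) and Menshov (1923). Splitting a bilinear sum over time scales follows Young (1936). Greedy compression is one step of matching pursuit (Mallat and Zhang, 1993).

Our Top-$k$ example produces cyclic coordinate steps. Two earlier phenomena are related to it. Oswald (1994) found a logarithmic loss for cyclic relaxation of linear systems. Mishchenko et al. (2022) noted that a proximal step after every incremental gradient step distorts the update. Overshooting linear compressors appear in counterexamples of Phuong and Phong (2020).

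## 3 Preliminaries

Norms are Euclidean, and $A\lesssim B$ means $A\le CB$ for a universal constant $C$.

**Assumption 3.1 (convexity and bounded gradients).** Each $f_i^t$ is convex on $\mathcal W$. At each $w\in\mathcal W$, the oracle returns a subgradient $\nabla f_i^t(w)$ of norm at most $G$.

**Assumption 3.2 (bounded domain).** The set $\mathcal W$ is closed and convex, contains $0$, and has diameter at most $D$.

**Assumption 3.3 (strong convexity).** For all $x,y\in\mathcal W$, we have $f_i^t(y)\ge f_i^t(x)+\langle\nabla f_i^t(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

**Definition 3.4 (compressor).** A possibly random map $\mathcal C$ is *$\delta$-contractive* if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Such a map is

- *orthogonal* if $\langle\mathcal C(x),x-\mathcal C(x)\rangle=0$ always;
- *isotropic* if it is orthogonal and $\mathbb E\,\mathcal C(x)=\delta x$;
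- *greedy* if it is deterministic and $\mathcal C(x)=\langle b,x\rangle b$, where $b$ maximizes $\langle b,x\rangle$ over a fixed compact set $\mathcal B=-\mathcal B$ of unit vectors.

Taking $\mathcal B$ to be the $k$-sparse unit vectors gives Top-$k$, with $\delta=k/d$. We break its ties by smallest index. Normalized sign vectors give the scaled sign, and low-rank matrices of unit norm give the truncated SVD. A greedy compressor is orthogonal and satisfies

$$|\langle\mathcal C(x),y\rangle|\le\|\mathcal C(x)\|\,\|\mathcal C(y)\|\qquad\text{for all }x,y.\tag{2}$$

Each compression uses fresh randomness, which the learners may share within a round. In the upper bounds, the losses may be random and may depend on earlier rounds.

We use three standard facts about Euclidean projection.

- **(P1)** If $x,y\in\mathcal W$ and $x^+=\Pi_{\mathcal W}[x-u]$, then $\|x^+-x\|\le\|u\|$ and $\|x^+-y\|^2\le\|x-y\|^2+2\langle u,y-x^+\rangle$.
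- **(P2)** If two points differ by $x$ and their projections differ by $y$, then $\|y\|^2+\|x-y\|^2\le\|x\|^2$.
- **(P3)** For a closed convex cone $\mathcal K$ and $a\in\mathcal K$, we have $a=\Pi_{\mathcal K}[a+\nu]$ if and only if $\langle\nu,a\rangle=0$ and $\langle\nu,w\rangle\le0$ for all $w\in\mathcal K$.

## 4 Main Results

We begin with the method and a single-scale analysis. We then give lower bounds, and close the remaining gap with a multiscale analysis.

### 4.1 Projected Error Feedback

Algorithm 1 communicates exactly as D-FTCL does. Only the decision update differs.

> **Algorithm 1: Distributed Projected Error Feedback (D-PEF)**
>
> Start with $w^1=\hat e^1=e_i^1=0$. For $t=1,\dots,T$:
>
> 1. Learner $i$ plays $w^t$, receives $g_i^t=\nabla f_i^t(w^t)$, and forms $p_i^t=e_i^t+g_i^t$. It sends $v_i^t=\mathcal C(p_i^t)$ and keeps $e_i^{t+1}=p_i^t-v_i^t$.
> 2. The server forms $v^t=\frac1n\sum_iv_i^t$ and $\hat p^t=\hat e^t+v^t$. It broadcasts $s^t=\hat p^t$ if $h=1$, or $s^t=\mathcal C(\hat p^t)$ if $h=2$. It keeps $\hat e^{t+1}=\hat p^t-s^t$.
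> 3. Every learner sets $w^{t+1}=\Pi_{\mathcal W}[w^t-\eta_ts^t]$.

The step sizes are deterministic. The next example confirms the obstacle identified by Yang, Li and Zhang: D-PEF need not stay near the uncompressed trajectory, however small the step size is.

**Example 4.1.** Take Top-1 in $\mathbb R^3$, the constant gradient $(1,1,0)$, a constant step $\eta\le1/2$, and

$$\mathcal W=\{(x/\sqrt2,\,-x/\sqrt2,\,y):\ |x|\le\eta y,\ y\le1\}.$$

The gradient is orthogonal to $\mathcal W$, so uncompressed projected descent stays at $0$. From round 2 on, the messages alternate between $(0,2,0)$ and $(2,0,0)$. Each moves $x$ to some $x'$ with $|x'|\ge\sqrt2\eta-\eta y$. While $y\le1/2$, the projection then raises $y$ by

$$\frac{\eta(|x'|-\eta y)}{1+\eta^2}\ge\frac{(\sqrt2-1)\eta^2}{1+\eta^2}.$$

Hence the two trajectories eventually differ by more than $1/2$.

The regret can nevertheless be bounded, because doing so does not require comparing trajectories.

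**Theorem 4.2.** *Let $\mathcal C$ be a general or an orthogonal $\delta$-contractive compressor, with $\Lambda$ as in Table 1. Under Assumptions 3.1 and 3.2, D-PEF with $\eta_t=D/(G\sqrt{\Lambda T})$ satisfies*

$$\mathbb E[R_T]\lesssim GD\sqrt{\Lambda T}.\tag{3}$$

*If Assumption 3.3 also holds, D-PEF with $\eta_t=1/(\mu(t+4/\delta))$ satisfies*

$$\mathbb E[R_T]\lesssim\frac{G^2}{\mu}\Lambda\ln(eT).\tag{4}$$

### 4.2 Lower Bounds

The idea is to build a cone whose apex is the best decision and whose faces deflect each message away from the apex. The iterates then circulate at a height proportional to the step size.

Fix $n\ge1$, $h\in\{1,2\}$ and $\delta\le1/16$. We consider three compressors, each with the value of $\Lambda$ from its row of Table 1:

- Top-$k$ on $\mathbb R^d$, with $\delta=k/d$;
- an orthogonal $\delta$-contractive compressor on $\mathbb R^4$;
- a general $\delta$-contractive compressor on $\mathbb R^4$.

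The last two are deterministic linear maps, defined in Appendix B.4. Below, $C_1$ is a sufficiently large universal constant.

**Theorem 4.3.** *For each of these compressors and all $G,D>0$, there is a domain satisfying Assumption 3.2 with the following property. For every $T\ge\delta^{-C_1}$ and all $\eta_1\ge\dots\ge\eta_T>0$, some fixed sequence of linear losses satisfying Assumption 3.1 forces D-PEF to have*

$$R_T\gtrsim GD\sqrt{\Lambda T}.$$

**Theorem 4.4.** *For each of these compressors and all $G,\mu>0$, there is a domain satisfying Assumption 3.2 with $D=G/\mu$ and the following property. For every $T\ge\delta^{-C_1}$ and all $\eta_1\ge\dots\ge\eta_T>0$, some fixed sequence of losses satisfying Assumptions 3.1 and 3.3 forces D-PEF to have*

$$R_T\gtrsim\frac{G^2}{\mu}\Lambda\ln T.$$

**Remark 4.5.** The domain is chosen before the horizon and the step sizes, so tuning the schedule to the domain does not help. The two linear compressors are artificial. They show that Theorem 4.2 is the best bound that its hypotheses imply.

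For Top-$k$, a polynomial gap remains: Theorem 4.2 gives $\delta^{-3/4}\sqrt T$ even when $h=1$. *Is the logarithm in the lower bound the whole cost of projection?* We show next that it is.

### 4.3 An Improved Analysis

The proof of Theorem 4.2 lets every projection deflect the step in the worst direction. Convexity prevents this from happening for long, because all earlier iterates lie in the same domain. The next lemma makes this precise.

For a sequence $x^t$, write $x_{\tau,m}=\sum_{t=\tau}^{\tau+m-1}x^t$. Let $\mathbb E_\tau$ denote expectation conditioned on the rounds before $\tau$, and let $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 4.6 (Rademacher–Menshov inequality for projected steps).** *Let $w^{t+1}=\Pi_{\mathcal W}[w^t-u^t]$, where $w^t\in\mathcal W$ is determined before round $t$. If $m$ is a power of two, then*

$$\|w^{\tau+m}-w^\tau\|_{\rm rms}\le\Big(2\sum_{t=\tau}^{\tau+m-1}\mathbb E\|u^t\|^2\Big)^{1/2}+\sum_{\ell=1,2,4,\dots,m/2}\Big(\sum_{j=0}^{m/\ell-1}\mathbb E\big\|\mathbb E_{\tau+j\ell}\,u_{\tau+j\ell,\ell}\big\|^2\Big)^{1/2}.$$

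For example, $m$ orthonormal steps move the iterate by $O(\sqrt m\log m)$ in any convex set. For greedy compressors, each scale $\ell\lesssim1/\delta$ obeys the same bound, which produces the logarithm. For isotropic compressors, the conditional expectation removes most of the contribution of short scales, and the sum is geometric.

**Theorem 4.7.** *Theorem 4.2 also holds for greedy compressors with $\Lambda=\delta^{-1}\ln^2(e/\delta)$, and for isotropic compressors with $\Lambda=\delta^{-1}$. In both cases $h$ may be $1$ or $2$.*

**Remark 4.8.** Theorems 4.3, 4.4 and 4.7 determine the worst-case regret of D-PEF with Top-$k$ up to universal constants. It exceeds the guarantee of D-FTFCL by a factor $\ln(d/k)$ for convex losses and $\ln^2(d/k)$ for strongly convex losses. With Rand-$k$, D-PEF matches that guarantee without FTRL or blocking.

## 5 Application to Distributed Stochastic Convex Optimization

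Consider minimizing $f=\frac1n\sum_if_i$ over $\mathcal W$, where each $f_i$ is convex. Learner $i$ receives conditionally unbiased stochastic subgradients of norm at most $G$. We run D-PEF with a constant step size $\eta$ and return $\bar w=\frac1T\sum_tw^t$, the usual online-to-batch conversion (Cesa-Bianchi et al., 2004).

**Theorem 5.1.** *Under Assumption 3.2, for each class in Table 1, the choice $\eta=D/(G\sqrt{\Lambda T})$ gives*

$$\mathbb E f(\bar w)-\min_{\mathcal W}f\lesssim GD\sqrt{\Lambda/T}.$$

*Conversely, take Top-$k$ with $\delta\le1/16$, the domain of Theorem 4.3, and $T\ge\delta^{-C_1}$. For every $\eta>0$, there is an objective shared by all learners, with an exact subgradient oracle bounded by $G$, such that*

$$f(\bar w)-\min_{\mathcal W}f\gtrsim\frac{GD\ln(1/\delta)}{\sqrt{\delta T}}.$$

**Remark 5.2.** The logarithm is not caused by noise, heterogeneity or changing losses. For step sizes near the optimal one, the hard objective is linear and the method starts at its minimizer. Uncompressed projected descent would never move, but D-PEF has average error $\Omega(\eta G^2\delta^{-1}\ln^2(1/\delta))$.

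## 6 Conclusion and Future Work

Projection can separate the EF trajectory from the uncompressed one, but it does not change how the regret grows with $T$. Its cost appears in the dependence on $\delta$. Compared with the guarantee of D-FTFCL, this cost is polynomial for general and orthogonal compressors, exactly logarithmic for Top-$k$, and at most constant for Rand-$k$.

Two questions remain. Our cone is designed for the purpose, and we do not know which familiar domains force the logarithm. Our lower bounds also leave open step sizes that are non-monotone or that adapt to the messages.

## References

- D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
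- I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li and P. Richtárik. EF21 with bells & whistles. arXiv preprint, 2021.
- Y. Gao, A. Rodomanov, J. Rack and S. U. Stich. Composite optimization with error feedback: the dual averaging approach. arXiv:2510.03507, 2025.
- R. Islamov, Y. As and I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*, 2025.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.
- D. Menshov. Sur les séries de fonctions orthogonales. *Fund. Math.*, 1923.
- K. Mishchenko, A. Khaled and P. Richtárik. Proximal and federated random reshuffling. *ICML*, 2022.
- P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
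- T. T. Phuong and L. T. Phong. Communication-efficient distributed SGD with error-feedback, revisited. arXiv:2003.04706, 2020.
- H. Rademacher. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Math. Ann.*, 1922.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- H. Tang, X. Lian, C. Yu, T. Zhang and J. Liu. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. *ICML*, 2019.
- S. Yang, D.-Y. Li and L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.
- S. Yang, W. Yang, W. Jiang and L. Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026.
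- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.
- H. Zhou, X. Wang, C. Yao, M. Song and Y. Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.

## Appendix A. Proof of Theorems

Let $L$ be the power of two in $[2/\delta,4/\delta)$. A *block* is a set of at most $L$ consecutive integers. Define

$$g^t=\frac1n\sum_ig_i^t,\qquad r^t=\hat e^t+\frac1n\sum_ie_i^t,\qquad y^t=g^t-s^t=r^{t+1}-r^t.$$

In the upper bounds, gradients and messages are zero outside $[1,T]$. Decisions, residuals and step sizes are extended as constants at both ends.

### A.1 Proof of Theorem 4.2

Put $\mu=0$ in the convex case. Then

$$R_T\le\underbrace{\sum_{t=1}^T\Big(\langle s^t,w^{t+1}-w^\star\rangle-\frac\mu2\|w^t-w^\star\|^2\Big)}_{\text{TERM-A}}+\underbrace{\sum_{t=1}^T\Big(\langle s^t,w^t-w^{t+1}\rangle+\langle y^t,w^t-w^\star\rangle\Big)}_{\text{TERM-B}}.$$

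By (P1),

$$\langle s^t,w^{t+1}-w^\star\rangle\le\frac{\|w^t-w^\star\|^2-\|w^{t+1}-w^\star\|^2}{2\eta_t}.$$

Thus TERM-A is at most $D^2/(2\eta_1)$ for the first schedule and $2\mu D^2/\delta$ for the second. We will show

$$\mathbb E[\text{TERM-B}]\lesssim\Lambda\Big(GD+G^2L\eta_1+G^2\sum_{t=1}^T\eta_t\Big).\tag{5}$$

Since $L\le4\Lambda$, this gives (3) when $T\ge\Lambda$. For $T<\Lambda$, use $R_T\le GDT$. Assumptions 3.1 and 3.3 bound the diameter of $\mathcal W$ by $2G/\mu$, so (5) also gives (4).

**Decomposition over scales.** Let $S$ be a power of two. In sums over scales, $m$ ranges over powers of two. The averages $\bar w_m^t=\frac1m\sum_{j=0}^{m-1}w^{t-j}\in\mathcal W$ satisfy

$$\bar w_m^t-\bar w_{2m}^t=\frac1{2m}\sum_{j=0}^{m-1}(w^{t-j}-w^{t-j-m}),\qquad\bar w_S^t-\bar w_S^{t-1}=\frac{w^t-w^{t-S}}S.$$

Write $w^t=\sum_{m<S}(\bar w_m^t-\bar w_{2m}^t)+\bar w_S^t$, and sum the last part by parts. This yields

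$$\begin{aligned}\sum_{t=1}^T\langle y^t,w^t-w^\star\rangle={}&\sum_{m<S}\frac1{2m}\sum_{\tau=1}^T\langle y_{\tau,m},w^\tau-w^{\tau-m}\rangle\\&-\frac1S\sum_{\tau=1}^T\langle r^\tau,w^\tau-w^{\tau-S}\rangle+\langle r^{T+1},\bar w_S^T-w^\star\rangle.\end{aligned}$$

Hence TERM-B is at most $D\|r^{T+1}\|+\sum_{\tau=1}^T\Xi_\tau$, where

$$\Xi_\tau=\eta_\tau\|s^\tau\|^2+\frac{\|r^\tau\|\,\|w^\tau-w^{\tau-S}\|}S+\sum_{m<S}\frac{\langle y_{\tau,m},w^\tau-w^{\tau-m}\rangle}{2m}.$$

For a block $I$, put $\eta_I=\eta_{\min I-L}$. If we cut $[1,T]$ into consecutive blocks of length $L$, with the last possibly shorter, then $L\sum_I\eta_I\le2L\eta_1+\sum_t\eta_t$. Therefore (5) follows if, for some $S$, all $t$ and all blocks $I$,

$$\|r^t\|_{\rm rms}\lesssim\Lambda G\qquad\text{and}\qquad\sum_{\tau\in I}\mathbb E\,\Xi_\tau\lesssim\eta_IL\Lambda G^2.\tag{6}$$

This reduction applies to all four classes. For the first two, we use the following lemma.

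**Lemma A.1.** *For a general compressor, $\|r^t\|_{\rm rms}+\|s^t\|_{\rm rms}\lesssim L^hG$. For an orthogonal compressor and every block $I$,*

$$\|r^t\|_{\rm rms}\lesssim L^{(h+1)/2}G,\qquad\sum_{t\in I}\mathbb E\|s^t\|^2\lesssim L^{h+1}G^2.$$

Take $S=1$. Then $\Xi_\tau\le\eta_I(\|s^\tau\|^2+\|r^\tau\|\|s^{\tau-1}\|)$ for $\tau\in I$. By Cauchy–Schwarz, the block sum in (6) is $O(\eta_IL^{2h+1}G^2)$ in the general case and $O(\eta_IL^{h+3/2}G^2)$ in the orthogonal case. This proves (6). ∎

### A.2 Proof of Theorem 4.3

All learners receive the same losses. The three compressors are deterministic, so losses defined in terms of the iterates can be computed before the game starts. The compressors are also positively homogeneous, so we may rescale gradients and decisions.

**Definition A.2 (trap).** Let $\lambda>0$ and $M\ge1$. A *$(\lambda,M)$-trap* consists of a closed convex cone $\mathcal K$ and sequences $g^t$, $\tilde s^t$ and $a^t\in\mathcal K$, for $t\ge1$, with $\|g^t\|\le1$. Let $s^t$ and $r^t$ be the messages and residuals produced by the gradients $g^t$. We require:

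1. $a^{t+1}=\Pi_{\mathcal K}[a^t-\tilde s^t]$ and $\langle g^t,a^t\rangle\ge\lambda$;
2. $\|a^t\|\le M$, $\|r^t\|\le M$ and $\sum_t\|s^t-\tilde s^t\|\le M$;
3. $\|w\|\le M\langle g^t,w\rangle$ for all $w\in\mathcal K$.

A trap describes one bad orbit with unit steps. The next lemma transfers it to the actual run with any nonincreasing schedule.

**Lemma A.3.** *Given a trap and nonincreasing positive step sizes, let $w^1=0$ and $w^{t+1}=\Pi_{\mathcal K}[w^t-\eta_ts^t]$. With $N=\lceil(176M^3/\lambda)^2\rceil$,*

$$\|w^t\|\le4M\eta_1,\qquad\sum_{t=1}^T\langle g^t,w^t\rangle\ge\frac\lambda8\Big(\sum_{t=1}^T\eta_t-6N\eta_1\Big).$$

**Lemma A.4.** *Each of the three compressors has a trap with $\lambda\gtrsim\Lambda$ and $M\le\delta^{-O(1)}$ that does not use the last coordinate. Each transmits vectors supported on the last coordinate exactly.*

Let $x$ denote the last coordinate, and set

$$\mathcal W=\{w\in\mathcal K:\|w\|\le1\}\times[0,1].$$

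Its diameter is below $3$, so it suffices to treat $G=1$ and $D=3$. Since $\Lambda$, $M$ and $N$ are at most $\delta^{-O(1)}$, every requirement below that $T$ be large follows from $T\ge\delta^{-C_1}$.

We first record the effect of large steps. Use the gradient $\gamma_t$ on the last coordinate, where $\gamma_t=-1$ if $x_t=0$ and $\gamma_t=1$ otherwise. Then $\gamma_tx_t=x_t$. There are three possibilities in each round:

- $x_t>\eta_t$;
- $x_t=0$, and then $x_{t+1}=\min\{\eta_t,1\}$;
- $0<x_t\le\eta_t$, and then $x_{t+1}=0$ and $x_{t+2}=\min\{\eta_{t+1},1\}$.

Consequently, for all $\tau\le T$,

$$\sum_{t\le\tau}x_t\ge\lfloor\tau/3\rfloor\min\{\eta_\tau,1\}.\tag{7}$$

Now let $\tau=\lfloor T/4\rfloor$.

*Case 1: $\eta_\tau\ge\sqrt{\Lambda/T}$.* Use the losses $\gamma_tx$. By (7), the regret against $0$ is $\Omega(\sqrt{\Lambda T})$.

*Case 2: $\eta_{2\tau}\le1/\sqrt{\Lambda T}$.* Use zero losses before round $2\tau$, and the loss $-x$ from then on. For the next $\lfloor\sqrt{\Lambda T}/2\rfloor$ rounds we have $x_t\le1/2$. The regret against $(0,1)$ is therefore $\Omega(\sqrt{\Lambda T})$.

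*Case 3: neither holds.* Use zero losses before round $\tau$, and then the linear losses given by the trap. By Lemma A.3, the iterates on $\mathcal K$ have norm at most $4M\sqrt{\Lambda/T}\le1$, so they coincide with the iterates on $\mathcal W$. The regret against $0$ is at least

$$\frac\lambda8\Big(\frac{\tau}{\sqrt{\Lambda T}}-6N\sqrt{\frac\Lambda T}\Big)\gtrsim\sqrt{\Lambda T}.\qquad∎$$

### A.3 Proof of Theorem 4.4

By scaling, take $\mu=1$, $G=4$ and the same domain. The loss $\langle g,w\rangle+\frac12\|w-w^t\|^2$ has gradient $g$ at $w^t$, and it is admissible when $\|g\|\le1$. Let $\tau=\lceil\sqrt T\rceil$.

*Case 1: $\eta_\tau\ge T^{-1/4}$.* Use $\gamma_tx+\frac12\|w-w^t\|^2$. The regret against $0$ in round $t$ is $x_t-x_t^2/2\ge x_t/2$. By (7), $R_T\gtrsim T^{1/4}\ge\Lambda\ln T$.

*Case 2: $\eta_j\le1/(16j)$ for some integer $j\in[\tau,T/9]$.* Let $u=(0,1)$. Use $\frac12\|w\|^2$ before round $j$, and $\frac12\|w-u\|^2$ from then on. Against $u$, the first phase has regret at least $-j/2$. In each of the next $8j$ rounds, $x_t\le1/2$ and the regret is at least $1/8$. Later rounds contribute nonnegative regret. Thus $R_T\ge j/2\ge\Lambda\ln T$.

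*Case 3: neither holds.* Use $\frac12\|w\|^2$ before round $\tau$. Then use $\langle g^t,w\rangle+\frac12\|w-w^t\|^2$, with the trap gradients reindexed to start at $\tau$. Lemma A.3 gives $\|w^t\|\le4MT^{-1/4}\le1/M$. Hence the truncation is inactive, and $\|w^t\|^2\le\langle g^t,w^t\rangle$ by property 3. The regret against $0$ is at least

$$\frac12\sum_{t=\tau}^T\langle g^t,w^t\rangle\ge\frac\lambda{16}\Big(\frac1{16}\ln\frac T{9\tau}-6NT^{-1/4}\Big)\gtrsim\Lambda\ln T.\qquad∎$$

### A.4 Proof of Theorem 4.7

We verify (6) with $S=L$. Set $\beta_m=1$ for greedy compressors and $\beta_m=\sqrt{m/L}$ for isotropic ones. Let $\bar\beta=\sum_{m=1,2,4,\dots,L}\beta_m$. In both cases $\bar\beta\ge1$ and $L\bar\beta^2\lesssim\Lambda$.

**Lemma A.5.** *For a greedy or isotropic compressor, every $t$, every block $I$ and $1\le m\le L$,*

$$\|r^t\|_{\rm rms}\lesssim LG,\qquad\sum_{t\in I}\mathbb E\|s^t\|^2\lesssim L^2G^2,\qquad\frac1m\sum_{\tau\in I}\mathbb E\|\mathbb E_\tau s_{\tau,m}\|^2\lesssim\beta_m^2L^2G^2.$$

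**Including the step sizes.** Put $u^t=\eta_ts^t$. Summation by parts gives

$$u_{t,\ell}=\eta_{t+\ell-1}s_{t,\ell}+\sum_{j=1}^{\ell-1}(\eta_{t+j-1}-\eta_{t+j})s_{t,j}.$$

Both schedules satisfy $0\le\eta_t-\eta_{t+1}\le\eta_t/L$. For $j\le L$, the sum $s_{t,j}=g_{t,j}+r^t-r^{t+j}$ has rms norm $O(LG)$. So the last sum in the display has rms norm $O(\eta_t\ell G)$ for $\ell\le L$.

Let $I^-=[\min I-L,\max I]$, a union of two blocks. Since $\ell L\le\beta_\ell^2L^2$, Lemma A.5 gives

$$\frac1\ell\sum_{t\in I^-}\mathbb E\|\mathbb E_tu_{t,\ell}\|^2\lesssim\eta_I^2\beta_\ell^2L^2G^2.$$

**Bounding the movement.** Let $m\le L$ be a power of two, and apply Lemma 4.6 on $[\tau-m,\tau)$ for each $\tau\in I$. A given round appears for at most $m$ values of $\tau$. A given subinterval of length $\ell$ appears for at most $m/\ell$ values. Minkowski's inequality therefore yields

$$\begin{aligned}\Big(\frac1m\sum_{\tau\in I}\mathbb E\|w^\tau-w^{\tau-m}\|^2\Big)^{1/2}&\le\Big(2\sum_{t\in I^-}\mathbb E\|u^t\|^2\Big)^{1/2}+\sum_{\ell=1,2,4,\dots,m/2}\Big(\frac1\ell\sum_{t\in I^-}\mathbb E\|\mathbb E_tu_{t,\ell}\|^2\Big)^{1/2}\\&\lesssim\eta_I\bar\beta LG.\end{aligned}\tag{8}$$

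**Summing over scales.** The vector $w^\tau-w^{\tau-m}$ is determined before round $\tau$. We may therefore replace $y_{\tau,m}$ by $\mathbb E_\tau y_{\tau,m}$ in $\mathbb E\,\Xi_\tau$. Lemma A.5 and $\|g_{\tau,m}\|\le mG$ give

$$\frac1m\sum_{\tau\in I}\mathbb E\|\mathbb E_\tau y_{\tau,m}\|^2\lesssim\beta_m^2L^2G^2.$$

By Cauchy–Schwarz and (8), the three parts of $\Xi_\tau$ sum to

$$\sum_{\tau\in I}\mathbb E\,\Xi_\tau\lesssim\eta_IL^2G^2\Big(1+\bar\beta+\bar\beta\sum_{m<L}\beta_m\Big)\lesssim\eta_IL\Lambda G^2.$$

This proves (6). ∎

### A.5 Proof of Theorem 5.1

Let $w^\star$ minimize $f$. Convexity and unbiasedness give

$$\mathbb Ef(\bar w)-f(w^\star)\le\frac1T\,\mathbb E\sum_{t=1}^T\langle g^t,w^t-w^\star\rangle.$$

Applying (3) to the linear losses $\langle g_i^t,\cdot\rangle$ proves the upper bound.

For the lower bound, use the normalization of Appendix A.2.

- If $\eta\ge\sqrt{\Lambda/T}$, take $f=|x|$ with subgradient $-1$ at $0$. By (7), the error is $\Omega(\sqrt{\Lambda/T})$.
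- If $\eta\le1/\sqrt{\Lambda T}$, take $f=-\frac12\sqrt{\Lambda/T}\,x$. Then $x_t\le1/2$ throughout, so the error is at least $\frac14\sqrt{\Lambda/T}$.
- Otherwise take $f=\langle g,\cdot\rangle$, where $g$ is the gradient of the Top-$k$ trap, which does not depend on $t$. The truncation is inactive as before. Lemma A.3 gives error at least $\frac18\lambda\eta(1-6N/T)\gtrsim\sqrt{\Lambda/T}$. ∎

## Appendix B. Proof of Supporting Lemmas

### B.1 Proof of Lemma 4.6

For an integer interval $J=[a,b)$, define

$$A(J)=2\sum_{t\in J}\langle u^t,w^a-w^{t+1}\rangle.$$

Summing (P1) with $y=w^a$ gives $\|w^b-w^a\|^2\le A(J)$. For an adjacent interval $J'=[b,c)$, the definition gives

$$A(J\cup J')=A(J)+A(J')+2\langle u_{b,c-b},w^a-w^b\rangle.$$

In expectation, $u_{b,c-b}$ may be replaced by $\mathbb E_bu_{b,c-b}$.

Partition $[\tau,\tau+m)$ into intervals of length $\ell$, and let $X_\ell$ be the sum of $\mathbb EA(J)$ over them. Let $Q_\ell$ be the inner sum at scale $\ell$ in the statement of the lemma. By Cauchy–Schwarz,

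$$X_{2\ell}\le X_\ell+2\sqrt{Q_\ell X_\ell}\le\big(\sqrt{X_\ell}+\sqrt{Q_\ell}\big)^2.$$

Also $X_1\le2\sum_t\mathbb E\|u^t\|^2$ by (P1). Iterating the inequality for $\sqrt{X_\ell}$ and using $\mathbb E\|w^{\tau+m}-w^\tau\|^2\le X_m$ proves the lemma. ∎

### B.2 Proof of Lemma A.1

We begin with the usual residual recursion (Karimireddy et al., 2019). Since $\sqrt{1-\delta}\le1-1/L$, contractivity and induction give

$$\|p_i^t\|_{\rm rms}\le LG,\qquad\|\hat p^t\|_{\rm rms}\le\sum_{\tau\le t}(1-1/L)^{t-\tau}\|v^\tau\|_{\rm rms}.\tag{9}$$

In rms norm, a residual is at most the vector being compressed, and a message is at most twice that vector. Thus $\|v^t\|_{\rm rms}\le2LG$ and $\|\hat p^t\|_{\rm rms}\le2L^2G$. For $h=1$ we have $s^t=v^t$ and $\hat e^t=0$. The general case follows.

For an orthogonal compressor, consider any compressing node. Write $x^t$ for its input, $e^t$ for its residual, $p^t=e^t+x^t$, and $o^t=\mathcal C(p^t)$ for its output. Then

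$$\|o^t\|^2+\|e^{t+1}\|^2=\|p^t\|^2\le\|e^t\|^2+2\langle p^t,x^t\rangle.\tag{10}$$

At a learner, summing over a block gives

$$\sum_{t\in I}\mathbb E\|v_i^t\|^2\le3L^2G^2.\tag{11}$$

By convexity the same bound holds for $v^t$, which settles $h=1$.

It also gives $\sum_{t\in I}\|v^t\|_{\rm rms}\le\sqrt3L^{3/2}G$. Splitting the sum in (9) into blocks yields $\|\hat p^t\|_{\rm rms}\lesssim L^{3/2}G$. Summing (10) at the server then gives $\sum_{t\in I}\mathbb E\|s^t\|^2\lesssim L^3G^2$, which settles $h=2$. ∎

### B.3 Proof of Lemma A.3

Put $\xi^t=s^t-\tilde s^t$ and define

$$z^t=w^t-\eta_ta^t,\qquad z_-^t=z^t-\eta_t\xi^t,\qquad z_+^t=w^{t+1}-\eta_ta^{t+1}.$$

Because $\mathcal K$ is a cone, $\eta_ta^{t+1}=\Pi_{\mathcal K}[\eta_ta^t-\eta_t\tilde s^t]$. Thus (P2) gives

$$\|z_+^t\|^2+\|z_-^t-z_+^t\|^2\le\|z_-^t\|^2.\tag{12}$$

Moreover,

$$\|z_-^t-z^t\|+\|z^{t+1}-z_+^t\|\le\epsilon_t:=\eta_t\|\xi^t\|+M(\eta_t-\eta_{t+1}),\qquad\sum_{t\ge\tau}\epsilon_t\le2M\eta_\tau.$$

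So for $t\ge\tau$, the vectors $z^t$, $z_-^t$ and $z_+^t$ have norm at most $\|z^\tau\|+2M\eta_\tau$. Taking $\tau=1$ proves $\|w^t\|\le4M\eta_1$.

**The loss after a round of small loss.** Suppose $\langle g^\tau,w^\tau\rangle<\lambda\eta_\tau$. Property 3 and $\lambda\le M$ give $\|w^\tau\|\le M^2\eta_\tau$. From round $\tau$ on, the three vectors therefore have norm at most $Z=4M^2\eta_\tau$. By (12),

$$\sum_{t\ge\tau}\|z_-^t-z_+^t\|^2\le\sum_{t\ge\tau}\big(\|z^t\|^2-\|z^{t+1}\|^2+2Z\epsilon_t\big)\le2Z^2.$$

For $J=[\tau,\tau+N)$, it follows that $\sum_{t\in J}\|z^{t+1}-z^t\|\le2\sqrt NZ$.

Let $\nu^t=a^t-\tilde s^t-a^{t+1}$ and $q^t=r^t-a^t$. Then $\|q^t\|\le2M$ and

$$g^t=-\nu^t+\xi^t+q^{t+1}-q^t.$$

By (P3), $\langle\nu^t,z^{t+1}\rangle\le0$. Summing the terms in $q$ by parts gives

$$\sum_{t\in J}\langle g^t,z^{t+1}\rangle\ge-MZ-4MZ-4M\sqrt NZ.$$

Replacing $z^{t+1}$ by $z^t$ costs at most $2\sqrt NZ$. Since $w^t=\eta_ta^t+z^t$, we obtain

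$$\sum_{t\in J}\langle g^t,w^t\rangle\ge\lambda\sum_{t\in J}\eta_t-44M^3\sqrt N\eta_\tau\ge\lambda\sum_{t\in J}\eta_t-\frac{\lambda N\eta_\tau}4.\tag{13}$$

**Summing over time.** Every loss $\langle g^t,w^t\rangle$ is nonnegative. Cut time into windows of length $2N$. Call a complete window *regular* if all its step sizes are at least half its first step size $\eta$.

If every round in the first half of a regular window has loss at least $\lambda\eta_t$, the window has loss at least $\lambda N\eta/2$. Otherwise (13) applies inside the window and gives loss at least $\lambda N\eta/4$. In both cases the loss is at least $\lambda/8$ times the sum of the step sizes in the window.

The step size at least halves across each irregular window, so the step sizes in these windows sum to at most $4N\eta_1$. A final incomplete window adds at most $2N\eta_1$. ∎

### B.4 Proof of Lemma A.4

#### The trap for Top-$k$

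Let $P=\lfloor(d-1)/k\rfloor$, so that $P\ge15$ and $1/(2\delta)\le P\le1/\delta$. Split the first $Pk$ coordinates into consecutive groups of size $k$. Let $b_1,\dots,b_P$ be their normalized indicator vectors, with indices taken modulo $P$. Use the constant gradient $g=P^{-1/2}\sum_jb_j$.

Top-$k$ always sends the group that has waited longest, and the server passes a $k$-sparse vector unchanged. Hence

$$s^t=\min\{t,P\}\,P^{-1/2}b_t.$$

Take $\tilde s^t=\sqrt P\,b_t$. Then $\|r^t\|\le P$ and $\sum_t\|s^t-\tilde s^t\|\le P^{3/2}$.

For $j\in\mathbb Z_P$, let $|j|$ be its cyclic distance from $0$. Define

$$F(x)=\ln^2(1+x),\qquad\psi(j)=F(|j|),\qquad\Gamma(\ell)=\sum_{j\in\mathbb Z_P}\big(\psi(j+1)-\psi(j)\big)\psi(j-\ell).$$

The construction works because $\Gamma$ grows no faster than $\psi$ itself. Precisely, for a universal constant $C_0$,

$$|\Gamma(\ell)|\le C_0\ln^2(2+|\ell|).\tag{14}$$

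**Proof of (14).** Pair the terms $j=i-1$ and $j=-i$. If $P$ is odd, the unpaired term is zero. Thus

$$\Gamma(\ell)=\sum_{i=1}^{\lfloor P/2\rfloor}\Delta_i\big(F(|i-1-\ell|)-F(|i+\ell|)\big),\qquad0\le\Delta_i=F(i)-F(i-1)\le\frac{2\ln(1+i)}i.$$

Let $\sigma=|\ell|+1$. Both cyclic distances in the summand are within $i$ of $|\ell|$ and within $\sigma$ of $i$. We use $F'(x)=2\ln(1+x)/(1+x)$ and consider three ranges.

- *$i\le\sigma/4$.* Both distances lie in $[\sigma/2,3\sigma/2]$ and differ by at most $2i$. Each summand is $O(\ln^2(1+\sigma)/\sigma)$.
- *$i\ge2\sigma$.* Both distances lie in $[i/2,3i/2]$ and differ by at most $2\sigma$. Each summand is $O(\sigma\ln^2(1+i)/i^2)$.
- *$\sigma/4<i<2\sigma$.* Here $\Delta_i\lesssim\ln(1+\sigma)/\sigma$. Each distance is at most $3\sigma$ and takes any given value at most twice as $i$ varies. The absolute differences of $F$ therefore sum to at most

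$$4\sum_{x=0}^{3\sigma}\big(F(3\sigma)-F(x)\big)\le8\ln(1+3\sigma)\sum_{x=0}^{3\sigma}\ln\frac{1+3\sigma}{1+x}\le8(1+3\sigma)\ln(1+3\sigma).$$

The last step uses $K^K/K!\le e^K$ with $K=1+3\sigma$. Each range contributes $O(\ln^2(1+\sigma))$, which proves (14).

**The cone.** Set $c=1/(6C_0)$ and

$$\phi(j)=c\,\psi(j)+c^2\Gamma(0),\qquad a^{t+1}=\sqrt P\sum_j\phi(j-t)\,b_j,\qquad\mathcal K=\operatorname{cone}\{a^1,\dots,a^P\}.$$

Let $\nu^t=a^t-\tilde s^t-a^{t+1}$. The function $\phi$ is even and its cyclic increments sum to zero, so

$$\frac1P\langle\nu^t,a^{t+1+\ell}\rangle=c^2\Gamma(\ell)-\phi(\ell)=c^2\big(\Gamma(\ell)-\Gamma(0)\big)-c\,\psi(\ell).$$

This vanishes for $\ell=0$. For $|\ell|\ge1$ it is nonpositive, by (14) and $\ln^2(2+|\ell|)\le3\psi(\ell)$. Hence (P3) gives $a^{t+1}=\Pi_{\mathcal K}[a^t-\tilde s^t]$.

At least $P/3$ residues have $|j|\ge P/4$. Therefore

$$\lambda:=\langle g,a^t\rangle=\sum_j\phi(j)\ge cP\Big(\frac13\ln^2(1+P/4)-\frac16\ln^22\Big)\gtrsim\delta^{-1}\ln^2(e/\delta).$$

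All generators have the same norm, which is $O(P\ln^2P)$. The triangle inequality gives $\|w\|\le(\|a^1\|/\lambda)\langle g,w\rangle$ on $\mathcal K$. So all three properties hold with $M\le\delta^{-O(1)}$.

#### The traps for orthogonal and general compressors

Identify $\mathbb R^4$ with $\mathbb R\times\mathbb C\times\mathbb R$. Let $\rho=\sqrt{1-\delta}$ and $\zeta=\rho e^{\mathrm i\theta}$, and define

$$\mathcal C(y,z,x)=(y,(1-\zeta)z,x).$$

This map is $\delta$-contractive for every $\theta$. Put $H=(1-\zeta)/(1-\rho)$, and note that $\delta/2\le1-\rho\le\delta$.

- For the general compressor, take $\theta=\pi$. Then $|H|\ge\delta^{-1}$ and $|1-e^{\mathrm i\theta}|=2$.
- For the orthogonal compressor, take $\cos\theta=\rho$, so that $\operatorname{Re}((1-\zeta)\bar\zeta)=0$. Then $|H|\ge\delta^{-1/2}$ and $\sqrt\delta\le|1-e^{\mathrm i\theta}|\le\sqrt{2\delta}$.

We omit the last coordinate and use $g^t=(1,e^{\mathrm i\theta t})$. In the complex coordinate, a compressing node obeys $p^t=\zeta p^{t-1}+(\text{input at time }t)$. Solving this recursion gives

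$$s^t=\begin{cases}\big(1,\;H(1-\rho^t)e^{\mathrm i\theta t}\big),&h=1,\\\big(1,\;H^2(1-\rho^t-t(1-\rho)\rho^t)e^{\mathrm i\theta t}\big),&h=2.\end{cases}$$

Let $V=H^h$ and $\tilde s^t=(1,Ve^{\mathrm i\theta t})$. The residuals and $\sum_t\|s^t-\tilde s^t\|$ are at most $\delta^{-O(1)}$.

Set $\kappa=2/|V|\le1/2$ and $\mathcal K=\{(y,z):|z|\le\kappa y\}$. By continuity, there are $R>0$ and $\omega\in\mathbb C$ with $|\omega|=1$ such that

$$V=-\omega\big(\kappa^{-1}+R(1-e^{-\mathrm i\theta})\big).$$

The triangle inequality gives $|V|/2\le R|1-e^{\mathrm i\theta}|\le3|V|/2$. Define $a^{t+1}=(R/\kappa,\,R\omega e^{\mathrm i\theta t})\in\mathcal K$. Then

$$a^t-\tilde s^t-a^{t+1}=\big(-1,\;\kappa^{-1}\omega e^{\mathrm i\theta t}\big).$$

This vector is orthogonal to $a^{t+1}$ and has nonpositive inner product with every point of $\mathcal K$, so (P3) applies.

For $w=(y,z)\in\mathcal K$, we have $\langle g^t,w\rangle\ge y/2\ge\|w\|/3$. In particular,

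$$\langle g^t,a^t\rangle\ge\frac R{2\kappa}\ge\frac{|H|^{2h}}{8|1-e^{\mathrm i\theta}|}.$$

This is $\Omega(\delta^{-2h})$ for the general compressor and $\Omega(\delta^{-h-1/2})$ for the orthogonal one. Dividing $g^t$, $\tilde s^t$ and $a^t$ by $\sqrt2$ gives the required traps. ∎

### B.5 Proof of Lemma A.5

**Greedy compressors.** These are deterministic, so (9) and (11) hold on every sample path. They give the first two claims for $h=1$.

For $h=2$, let $\alpha_t=\frac1n\sum_i\|v_i^t\|$. By (11), $\sum_{t\in I}\alpha_t^2\le3L^2G^2$. By (2), $\langle\hat p^t,v^t\rangle\le\alpha_t\|s^t\|$. Thus (10) implies

$$\|\hat e^{t+1}\|^2+\tfrac12\|s^t\|^2\le\|\hat e^t\|^2+2\alpha_t^2.\tag{15}$$

Since $\|s^t\|^2\ge\delta\|\hat p^t\|^2\ge\frac2L\|\hat e^{t+1}\|^2$, the left side is at least $(1+1/L)\|\hat e^{t+1}\|^2$. Unrolling over blocks, with $(1+1/L)^L\ge2$, gives $\|\hat e^t\|^2\le12L^2G^2$. Summing (15) over a block then gives the second claim.

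For the third claim, consider a compressing node in the notation of (10). For $1\le\tau\le T-m$,

$$o_{\tau,m}=p^\tau-p^{\tau+m}+x_{\tau+1,m}.$$

Take the inner product with $o_{\tau,m}$ and apply (2):

$$\|o_{\tau,m}\|^2\le\big(\|o^\tau\|+\|o^{\tau+m}\|\big)\sum_{t=\tau}^{\tau+m-1}\|o^t\|+\|o_{\tau,m}\|\,\|x_{\tau+1,m}\|.$$

Using $2ab\le a^2+b^2$, we obtain

$$\|o_{\tau,m}\|^2\le m\|o^\tau\|^2+m\|o^{\tau+m}\|^2+2\sum_{t=\tau}^{\tau+m-1}\|o^t\|^2+\|x_{\tau+1,m}\|^2.$$

At most $2m$ other values of $\tau$ have $o_{\tau,m}\ne0$. For these, $\|o_{\tau,m}\|\lesssim LG$, because a sum of messages differs from the corresponding sum of gradients by two residuals. Summing over a block, and using (11) or the second claim, gives

$$\sum_{\tau\in I}\|o_{\tau,m}\|^2\lesssim mL^2G^2+\sum_{\tau\in I}\|x_{\tau+1,m}\|^2.$$

At a learner, the last sum is at most $Lm^2G^2\le mL^2G^2$. By convexity, $\sum_{\tau\in I}\|v_{\tau,m}\|^2\lesssim mL^2G^2$ for every block. If $h=2$, applying the inequality at the server gives the same bound for $s$. Conditional Jensen's inequality completes this case.

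**Isotropic compressors.** Here $\mathbb E\|\mathcal C(x)\|^2=\mathbb E\langle\mathcal C(x),x\rangle=\delta\|x\|^2$. Let $\bar p^t=\frac1n\sum_ip_i^t$. Before the learners compress, the conditional mean of $v^t$ is $\delta\bar p^t$. By (9),

$$\|\delta\bar p^t\|_{\rm rms}\le4G,\qquad\mathbb E\|v^t\|^2\le4LG^2.$$

For $h=2$, expanding $\|\hat e^t+v^t\|^2$ gives

$$\mathbb E\|\hat e^{t+1}\|^2\le\Big(1-\frac2L\Big)\Big[\Big(1+\frac1L\Big)\mathbb E\|\hat e^t\|^2+20LG^2\Big].$$

Hence $\mathbb E\|\hat e^t\|^2\le20L^2G^2$ and $\|\hat p^t\|_{\rm rms}\lesssim LG$. For either value of $h$, we get $\|r^t\|_{\rm rms}\lesssim LG$ and $\mathbb E\|s^t\|^2\lesssim LG^2$. These prove the first two claims.

Finally, let $t\ge\tau$ with $1\le t\le T$. Then $\mathbb E_\tau s^t$ equals $\delta\,\mathbb E_\tau\bar p^t$ if $h=1$ and $\delta\,\mathbb E_\tau\hat p^t$ if $h=2$. In both cases its rms norm is $O(G)$. Thus $\|\mathbb E_\tau s_{\tau,m}\|_{\rm rms}\lesssim mG$, and the third sum in the lemma is $O(mLG^2)=O(\beta_m^2L^2G^2)$. ∎
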